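\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pl}{\mathbb{P}^{L}_n}
\newcommand{\Pu}{\mathbb{P}^{U}_N}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ph}{\widehat\psi}

\title{Rank-Based Calibration Needs No Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
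\maketitle

\begin{abstract}
Calibrated prediction-powered inference uses one labeled sample twice, first to recalibrate a black-box score and then to estimate a mean. Existing justifications of such reuse restrict the complexity or the stability of the fit. We show that these restrictions can be dropped for every calibrator that sees the scores only through their ranks. The reason is that the whole sequence of labels, sorted by score, carries only a bounded amount of information about the score values. Under a Fisher information condition on the population, every consistent rank-based calibrator gives an asymptotically normal estimator that is efficient given the score. No convergence rate is required. We prove that the condition is also necessary. Calibrators that interpolate the labels still give a centered normal limit, and we provide a valid standard error. For binary outcomes with an arbitrary monotone calibration curve, an error of $o(n^{-1/10})$ suffices, and this exponent is sharp. As a consequence, an analyst may inspect all the sorted labels and cut them into any $o(n)$ strata of vanishing width. The post-stratified distribution is then efficient for every square-integrable function of the outcome.
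\end{abstract}

\section{Introduction}

We consider estimating a population mean from $n$ labeled pairs $(X_i,Y_i)$, a further $N$ unlabeled covariates $\widetilde X_j$, and a fixed prediction score $m(X)$. The problem arises when an automated judge supplements human ratings, and when a prognostic score is used in a randomized trial. Augmented inverse-probability weighting (AIPW) and prediction-powered inference (PPI) give unbiased estimators for any fixed score \citep{robins,ppi}. Their precision depends on how close the score is to the conditional mean of $Y$.

\citet{source} propose to recalibrate the score on the labeled sample and average the calibrated predictions over both samples. The labels are then used twice, and unbiasedness is lost. They prove that this is harmless to first order for linear and isotonic calibration. Their argument depends on the small entropy of the two classes. The same restriction limits efficiency, since neither class contains a nonmonotone calibration curve. This raises a general question: which calibrators may be fitted on the sample that is used for inference?

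We answer it through a different property of isotonic regression. Its fitted values are a function of the \emph{label sequence}, the list of outcomes sorted by score. The same holds for regression trees, boosted trees and forests grown on the score, for quantile binning, and for smoothers applied to ranks. It remains true after tuning or model selection on that sequence, including selection by eye. We call all such procedures \emph{rank-based}.

The estimation error depends on the calibrator through its inner product with the spacings between labeled scores. Fitting noise in the labels creates bias only if the fit also aligns with those spacings. We show that the label sequence reveals too little about the spacings for this to happen. In the simplest case,
\begin{equation}\label{eq:headline}
I(\text{label sequence};\ \text{sorted labeled scores})\le\int_0^1u(1-u)J(u)\,du\qquad\text{for every }n,
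\end{equation}
where $I$ is mutual information and $J(u)$ is the Fisher information in one outcome about its score percentile $u$.

\paragraph{Contributions.}
There are three main results.

First, we characterize the populations in which every consistent rank-based calibrator may be fitted in sample (Theorem~\ref{thm:main}). They are exactly those for which a piecewise version of the integral in \eqref{eq:headline} is finite. Under this condition we also obtain a normal limit and Wald intervals for calibrators that overfit (Theorem~\ref{thm:overfit}).

Second, we determine what is needed for rough calibration curves. If the conditional law of $Y$ has finite Hellinger length, as it does for any monotone curve with binary outcomes, then a bounded calibrator needs error $o(n^{-1/10})$. The exponent cannot be improved (Theorem~\ref{thm:rough}). For unrestricted calibrators that see the score values, the corresponding requirement is $o(n^{-1/2})$.

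Third, we justify post-stratification on strata chosen from the outcomes. One set of positive weights is efficient for all square-integrable functions of $Y$ (Corollary~\ref{cor:strata}). With smoothness and narrower strata, efficiency for the mean survives unknown selection on the score (Corollary~\ref{cor:mar}).

Section~\ref{sec:setup} gives the setup, Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory} states the results. All proofs are in the appendices.

\subsection{Related work}

\textbf{Debiased machine learning without sample splitting.}
Reuse of a sample is usually justified by a Donsker or entropy condition \citep{vw,source,chiang}, or by leave-one-out stability at rate $o(n^{-1/2})$ \citep{stable}. Otherwise it is avoided by cross-fitting \citep{zheng,dml}, which is how \citet{reppi} accommodate flexible recalibration. \citet{mani} study the finite-sample effect of reuse for a linear adjustment. Our conditions restrict what the learner sees and allow its output to be arbitrarily complex and unstable.

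\textbf{Invariance.}
The closest precedent is due to \citet{wager}. In a Gaussian linear model, the centered data are independent of the sample means. Hence any linear adjustment computed from centered data is unbiased, and any consistent one is efficient. We obtain a nonparametric counterpart for a scalar score, with ranking in place of centering. Exact independence fails here, and the main task is to measure by how much.

\textbf{Post-stratification.}
\citet{breidt} allow a fixed number of strata defined by a parametric model fitted to the sample. \citet{wang} let the number of propensity score subclasses grow, but choose them without the outcomes, as \citet{rubin} recommends. We allow arbitrary dependence on the label sequence and up to $o(n)$ strata.

\textbf{Information bounds and order statistics.}
Controlling selection bias by mutual information is an idea of \citet{russo} and \citet{xu}. They bound the information in a learner's output about its data. Here that quantity may be infinite, and we bound only the information about the scores. Passing from a logarithmic Sobolev inequality to an information bound follows \citet{aras}. The integral in \eqref{eq:headline} is an analogue of the functional $J_2$ of \citet{bobkov}, and our converse uses the dual description of Fisher information in \citet{huber}. Sorted labels are classically called concomitants \citep{yang}. Their closeness to a fixed-design sample is related to the asymptotic equivalence theory of \citet{brown}.

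\section{Semisupervised Setup}\label{sec:setup}

\subsection{Data and notation}

\begin{assumption}[Sampling]\label{as:design}
The labeled and unlabeled samples are independent, each is i.i.d., and they share one covariate law. Moreover, $\E Y^2<\infty$ and $\rho_n:=n/(n+N)\to\rho_0\in[0,1)$.
\end{assumption}

This assumption holds throughout unless stated otherwise. The target is $\psi_0=\E Y$. Let $U$ be the population percentile of $m(X)$, with ties broken by independent randomization, so that $U$ is uniform on $(0,1)$. The percentiles are unobserved, but their order is known. Write $P$ for the law of $(U,Y)$ and $P_u$ for the law of $Y$ given $U=u$. The calibration curve is $\eta(u)=\E[Y\mid U=u]$, and $\eta(U)=\E[Y\mid m(X)]$.

Let $\Pl$ and $\Pu$ be the two empirical measures, and put $\Gn=\sqrt n(\Pl-P)$. The labeled percentiles have empirical distribution function $F_n$ and order statistics $\bU=(U_{(1)},\dots,U_{(n)})$. The corresponding outcomes form the label sequence $\bY=(Y_{[1]},\dots,Y_{[n]})$. Set $U_{(0)}=0$ and $U_{(n+1)}=1$. For $k=0,\dots,n$, \emph{gap} $k$ is $[U_{(k)},U_{(k+1)})$. It has length $D_k$ and contains $N_k$ unlabeled points.

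We identify $a\in\R^{n+1}$ with the function equal to $a_k$ on $[\frac{k}{n+1},\frac{k+1}{n+1})$. Let $\Pi_n$ be the orthogonal projection of $L^2(0,1)$ onto these step functions. The norm $\|\cdot\|$ is that of $L^2(P)$, so $\|a\|^2=\sum_ka_k^2/(n+1)$. For random $R_n\ge0$, the notation $Z_n=O_p(R_n)$ means that $\limsup_n\Pr(|Z_n|>MR_n)\to0$ as $M\to\infty$.

\subsection{Review of AIPW and efficiency}

For a fixed $h\in L^2(0,1)$, the AIPW estimator
\[
\ph_h=\Pl Y+(1-\rho_n)(\Pu-\Pl)h
\]
is unbiased, and $\sqrt n(\ph_h-\psi_0)$ is asymptotically normal with variance
\begin{equation}\label{eq:V}
\begin{aligned}
V(h)&=\Var\{Y-(1-\rho_0)h(U)\}+\rho_0(1-\rho_0)\Var\{h(U)\}\\
&=\rho_0\Var(Y)+(1-\rho_0)\Var\{Y-h(U)\}.
\end{aligned}
\end{equation}
The minimum $V(\eta)$ is the semiparametric bound in the model that replaces $X$ by $m(X)$ \citep{robins,source}. We use the word \emph{efficient} for this reduced model. Isotonic calibration attains the bound when $\eta$ is nondecreasing.

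\section{Rank-Based Calibration}\label{sec:method}

\subsection{The estimator and its AIPW form}

A \emph{rank-based calibrator} is any sequence of measurable maps
\[
a=A_n(\bY,\omega)\in\R^{n+1},
\]
where $\omega$ is a random seed independent of the data. The calibrated score $a^\star$ takes the value $a_k$ on gap $k$. For trees, this means that thresholds are placed at labeled scores. Define
\begin{equation}\label{eq:est}
\ph(a)=\Pl Y+(1-\rho_n)W(a),\qquad W(a)=\sum_{k=0}^na_k\Bigl(\frac{N_k}{N}-\frac1{n+1}\Bigr).
\end{equation}
We write $W_0(a)$ for the same sum with $D_k$ in place of $N_k/N$.

The AIPW estimator with score $a^\star$ differs from $\ph(a)$ by $(1-\rho_n)(a_0-\Pl a^\star)/(n+1)$. This is $o_p(n^{-1/2})$ when $\|a\|_\infty=o_p(\sqrt n)$, which includes every calibrator that converges in $L^2$. If the labeled residuals average to zero, that AIPW estimator equals the pooled average of $a^\star$ used by \citet{source}.

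\begin{remark}[Why ranks matter]\label{rem:values}
Let $m(X)$ be uniform and independent of $Y$. A calibrator that sees the score values can form $z_k=D_k-1/(n+1)$ and return $a=\Pl Y+\delta_nz/\|z\|$. Its error is $\delta_n+O_p(n^{-1/2})$. The exponential representation of spacings gives $W(a)=\delta_n\{1+o_p(1)\}$. The whole perturbation thus passes into the estimate, and is negligible only if $\delta_n=o(n^{-1/2})$.
\end{remark}

\subsection{Outcome-dependent post-stratification}\label{sec:strata}

Suppose the ranks $1,\dots,n$ are divided into intervals, called strata, by any function of $(\bY,\omega)$. Each unlabeled unit joins the stratum of the nearest labeled unit below it, or the first stratum if there is none. Let $\widehat P$ give each stratum its frequency in the pooled sample, divided equally among its labeled units. Then $\widehat PY$ is the pooled average of $a^\star$, where $a_k$ is the mean outcome in the stratum of rank $k$ and $a_0=a_1$. Isotonic blocks and tree leaves are examples.

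\section{Theory for rank-based calibration}\label{sec:theory}

\subsection{Information in the label sequence}

\begin{assumption}[Piecewise finite Fisher information]\label{as:F}
There are a finite set $S\subset[0,1]$ containing $0$ and $1$, a $\sigma$-finite measure $\nu$, and jointly measurable densities $p_u=dP_u/d\nu$ with the following property. For $\nu$-almost every $y$, the map $u\mapsto\sqrt{p_u(y)}$ is locally absolutely continuous off $S$, and
\[
\int_0^1\dist(u,S)\,J(u)\,du<\infty,\qquad J(u):=4\int(\partial_u\sqrt{p_u})^2\,d\nu .
\]
\end{assumption}

For binary outcomes, $J=\eta'^2/\{\eta(1-\eta)\}$. The assumption then holds, for example, if $\eta$ is piecewise Lipschitz and bounded away from $0$ and $1$. It also holds in the main simulation model of \citet{source}. It allows finitely many jumps and does not require monotonicity.

For rougher populations we use the \emph{Hellinger length}, the total variation of the curve $u\mapsto\sqrt{p_u}$ in $L^2(\nu)$. It is at most $\pi/2$ for binary outcomes with monotone $\eta$. It is also finite when $\eta$ has bounded variation and the errors are Gaussian with a fixed positive variance.

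A \emph{grid} $G=\{0=g_0<\dots<g_K=1\}$ has cells of lengths $d_j=g_j-g_{j-1}$. Let $\bn=(n_1,\dots,n_K)$ count the labeled points in these cells, and define
\[
I_n(G)=I(\bY;\bU\mid\bn).
\]
This is what the labels reveal about the scores beyond the $K$ counts.

\begin{proposition}[Information bounds]\label{prop:info}
The following hold for every $n$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Under Assumption~\ref{as:F}, every grid $G\supset S$ satisfies $I_n(G)\le\int_0^1\dist(u,G)J(u)\,du$. If $S=\{0,1\}$, then \eqref{eq:headline} holds.
\item If $L_j$ is the Hellinger length over the $j$th open cell, then $I_n(G)\le C\sum_jL_j^2\sqrt{nd_j}$ for a universal constant $C$.
\end{enumerate}
\end{proposition}

The bound in (i) tends to zero as the grid is refined. Given finitely many counts, the label sequence and the scores are therefore almost independent in total variation, uniformly in $n$.

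\begin{proposition}[Cost of reusing the labels]\label{prop:reuse}
Let $G_n$ be grids with $K_n$ cells such that $K_n\exp(-n\min_jd_j/8)\to0$, and put $\kappa_n=K_n+I_n(G_n)$. The law $P$ may depend on $n$. For every rank-based $v$,
\[
|W(v)|+|W_0(v)|=O_p\Bigl(\|v\|\sqrt{\kappa_n/n}+\|v\|_\infty\,\kappa_n/n\Bigr).
\]
\end{proposition}

Here $\kappa_n$ plays the part of the dimension in an empirical process bound. It depends on the population and not on the calibrator.

\subsection{Asymptotic linearity and efficiency}

\begin{theorem}[When sample splitting is unnecessary]\label{thm:main}
The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Assumption~\ref{as:F} holds.
\item For every rank-based calibrator $a$ and every $h\in L^2(0,1)$,
\[
\ph(a)=\ph_h+O_p\bigl(n^{-1/2}\|a-h\|\bigr)+o_p(n^{-1/2}).
\]
\item Every rank-based calibrator with $\|a-\eta\|\to_p0$ satisfies $\sqrt n\{\ph(a)-\psi_0\}\rightsquigarrow N(0,V(\eta))$.
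\item Every rank-based calibrator with $\|a-\eta\|\to_p0$ satisfies $\ph(a)-\psi_0=O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (ii) is the guarantee that cross-fitting would provide, obtained from a single fit on all the labels. It covers misspecified limits $h$ and needs only a second moment. Conversely, whenever Assumption~\ref{as:F} fails, we construct a consistent calibrator, tailored to $P$, for which $\sqrt n\{\ph(a)-\psi_0\}\to_p-\infty$.

\subsection{Overfitting and Wald inference}

Consistency can be weakened as well. Let $\widehat\eta$ be the vector of stratum means for $\lceil\sqrt n\rceil$ strata of nearly equal size, and define
\[
\widehat V=\rho_n\Pl(Y-\Pl Y)^2+(1-\rho_n)\Bigl\{\frac1n\sum_{k=1}^n(Y_{[k]}-\widehat\eta_k)^2+\min_{c\in\R}\|a-\widehat\eta-c\|^2\Bigr\}.
\]

\begin{theorem}[Normality under overfitting]\label{thm:overfit}
Suppose Assumption~\ref{as:F} holds. Let $a$ be rank-based with $\|a\|_\infty=o_p(\sqrt n)$. Suppose that, for some fixed $h\in L^2(0,1)$ and $\gamma\ge0$,
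\[
\int_0^t(a-h)\to_p0\quad\text{for every }t\in[0,1],\qquad\|a-h\|\to_p\gamma.
\]
Then
\[
\sqrt n\{\ph(a)-\psi_0\}\rightsquigarrow N\bigl(0,\,V(h)+(1-\rho_0)\gamma^2\bigr),
\]
and $\widehat V$ converges in probability to this variance. If the variance is positive, the interval $\ph(a)\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has asymptotic coverage $1-\alpha$.
\end{theorem}

This is the limit that would arise if the calibrator were trained on an independent copy of the labeled sample. Overfitting adds variance but no first-order bias. For example, the interpolating rule $a_k=Y_{[k\vee1]}$ has $h=\eta$ and $\gamma^2=\E\Var(Y\mid U)$. Its labeled residuals vanish, so a standard error based on them would be too small.

\subsection{A sharp threshold for rough calibration curves}

When Assumption~\ref{as:F} fails, Proposition~\ref{prop:reuse} often shows that a slow rate is enough. For instance, a bivariate normal score and outcome with nonzero, imperfect correlation violate the assumption in the tails. By \eqref{eq:memoryless} below, $I(\bY;\bU)$ is then at most a constant times the summed variances of the normal order statistics, which is $O(\log\log n)$ \citep{bobkov}. Hence $\|a-h\|=o_p(1/\log\log n)$ suffices. The next result treats all populations of finite Hellinger length.

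\begin{theorem}[The $n^{-1/10}$ threshold]\label{thm:rough}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Let $P$, possibly depending on $n$, have Hellinger length at most $L$. If $a$ is rank-based, $b\in\R^{n+1}$ is deterministic, and $\|a-b\|_\infty=O_p(1)$, then
\[
\ph(a)-\ph(b)=O_p\bigl(n^{-2/5}\|a-b\|+n^{-4/5}\bigr).
\]
In particular, for fixed $P$, uniformly bounded $a$ and bounded $h$, the rate $\|a-h\|=o_p(n^{-1/10})$ implies $\ph(a)=\ph_h+o_p(n^{-1/2})$.
\item There are $c>0$ and binary outcome models with nondecreasing curves $\eta_n:(0,1)\to[1/4,3/4]$ with the following property. For any $\delta_n\in(0,1/4]$, some rank-based $a$ with values in $[0,1]$ satisfies $\|a-\Pi_n\eta_n\|=\delta_n$ and
\[
\liminf_n\Pr\bigl\{\ph(a)-\ph(\Pi_n\eta_n)\ge c\,n^{-2/5}\delta_n\bigr\}\ge1/2 .
\]
If $n^{1/10}\delta_n\to\infty$, then $\ph(a)$ is not root-$n$ consistent along this sequence of models.
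\end{enumerate}
\end{theorem}

\subsection{Efficiency of outcome-dependent post-stratification}

\begin{corollary}[All functions of the outcome]\label{cor:strata}
Suppose Assumption~\ref{as:F} holds. Choose strata as in Section~\ref{sec:strata}, with $o_p(n)$ strata of which the largest has $o_p(n)$ labeled units. For every $g$ with $\E g(Y)^2<\infty$,
\[
\widehat Pg=\Pl g+(1-\rho_n)(\Pu-\Pl)\eta_g+o_p(n^{-1/2}),\qquad\eta_g(u)=\E[g(Y)\mid U=u].
\]
Thus $\widehat Pg$ is efficient for $\E g(Y)$.
\end{corollary}

The analyst may even search over such partitions for the largest estimate. Since $\widehat P$ is a probability measure, it preserves the convexity of any loss in $Y$, and the corollary applies to the gradient of that loss. For parameters of the outcome law, this avoids the nonconvex augmented losses discussed in the conclusion of \citet{source}.

Finally, let labeling depend on the score in an unknown way. We define percentiles in the labeled population and let the unlabeled percentiles have density $w$. If outcomes are missing at random given the score, the mean outcome in the unlabeled population is $\int\eta w$.

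\begin{corollary}[Unknown selection on the score]\label{cor:mar}
Suppose Assumption~\ref{as:F} holds, $\eta\in C^1[0,1]$, and $w$ is Lipschitz. Choose $o_p(n)$ strata as in Section~\ref{sec:strata}, of which the largest has $o_p(n^{3/4})$ labeled units. The stratum means $a$ satisfy
\[
\Pu a^\star=\Pu\eta+\Pl\{w(Y-\eta)\}+o_p(n^{-1/2}).
\]
\end{corollary}

This is the efficient expansion when $w$ is unknown \citep{hahn}. The usual design principle lets the analyst see the assignment pattern and hides the outcomes. The corollary shows that the reverse form of blinding also works.

\section{Conclusion}

A calibrator that uses only ranks can be fitted on the inference sample however complex it is. Assumption~\ref{as:F} describes exactly when consistency alone is enough. Over monotone binary models, the required accuracy is $o(n^{-1/10})$.

The results have two limits. They require some regularity of $u\mapsto P_u$, which the isotonic theorem of \citet{source} does not. Theorem~\ref{thm:main} shows that this is unavoidable for a statement about all rank-based calibrators. They also require a deterministic limit $h$, so they do not cover a random choice between fits with different limits.

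\textbf{Beyond a single score.}
With several continuous scores, the coordinatewise ranks reveal the empirical copula, and our argument does not apply. Which summaries of a multivariate sample can safely be given to an arbitrary learner remains open.

\appendix

\section{Proof of the information bounds}

Write $\Ent(Z)=\E[Z\log Z]-\E Z\log\E Z$ for $Z\ge0$. We use two published inequalities.
\begin{itemize}[leftmargin=6mm]
\item Under the uniform law on the unit sphere of dimension $q\ge2$, $\Ent(f^2)\le(2/q)\E|\nabla f|^2$ \citep{mw}.
\item On any probability space, $\Ent(f^2)\le\Ent\{(f-\E f)^2\}+2\Var(f)$ \citep{rothaus}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Given $\bU$, the labels $Y_{[k]}$ are independent with laws $P_{U_{(k)}}$. Therefore
\begin{equation}\label{eq:memoryless}
I_n(G)\le\sum_{k=1}^nI(Y_{[k]};U_{(k)}\mid\bn).
\end{equation}
Condition on $\bn$ and fix a nonempty cell $j$. Its $r$th point is $g_{j-1}+d_jB_r$, where $B_r\sim\mathrm{Beta}(r,n_j+1-r)$. With $f(b,y)=\sqrt{p_{g_{j-1}+d_jb}(y)}$, the information between this point and its label is
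\[
I_r=\int\Ent\{f(B_r,y)^2\}\,d\nu(y).
\]

(i) The variable $B_r$ is distributed as the sum of $2r$ squared coordinates of a uniform point on the unit sphere in $\R^{2n_j+2}$. That sum has squared spherical gradient $4B_r(1-B_r)$. The spherical inequality, extended to locally absolutely continuous functions by truncation, gives
\[
I_r\le\frac{2d_j^2}{2n_j+1}\,\E\bigl[B_r(1-B_r)J(g_{j-1}+d_jB_r)\bigr].
\]
The densities of $B_1,\dots,B_{n_j}$ sum to the constant $n_j$. Hence
\[
\sum_rI_r\le\int_{g_{j-1}}^{g_j}\frac{(u-g_{j-1})(g_j-u)}{d_j}J(u)\,du .
\]
The weight is at most $\dist(u,G)$, and it equals $u(1-u)$ when $G=\{0,1\}$. Summing over cells proves (i). For \eqref{eq:headline}, note that the sorted scores are functions of $\bU$.

(ii) Jensen's inequality gives $\Ent(Z^2)\le\E Z^2\log\{\E Z^4/(\E Z^2)^2\}\le(\E Z^4)^{1/2}$. By Rothaus's inequality, $\Ent(f^2)\le3\{\E(f-\E f)^4\}^{1/2}$.

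First suppose that $b\mapsto f(b,\cdot)$ is a step function. Let its jump at $t$ have $L^2(\nu)$ norm $\Delta_t$, with $\sum_t\Delta_t\le L_j$. Put $\pi_{r,t}=\Pr(B_r>t)$. A centered indicator has fourth moment at most its variance. Applying the triangle inequality in $L^4$ and then in $L^2(\nu)$, followed by Cauchy--Schwarz, gives
\[
I_r\le3\Bigl[\sum_t\Delta_t\{\pi_{r,t}(1-\pi_{r,t})\}^{1/4}\Bigr]^2\le3L_j\sum_t\Delta_t\sqrt{\pi_{r,t}(1-\pi_{r,t})}.
\]
Since $\pi_{r,t}=\Pr\{\mathrm{Bin}(n_j,t)<r\}$, Hoeffding's inequality bounds the last square root by $\exp\{-(|r-n_jt|-1)_+^2/n_j\}$. Thus $\sum_rI_r\le CL_j^2\sqrt{n_j}$.

A general curve of finite length is the limit, at all its continuity points, of step curves of no greater length obtained by sampling it. The joint laws of $B_r$ and its label then converge in total variation. Mutual information is lower semicontinuous, so the bound persists. Finally, $\E\sqrt{n_j}\le\sqrt{nd_j}$.
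\end{proof}

\section{Proof of the reuse bound and supporting lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
Write $K=K_n$. The labeled points cut cell $j$ into $n_j+1$ pieces, of lengths $d_jD_{j,r}$ for $r=0,\dots,n_j$. On piece $(j,r)$, the function $v^\star$ equals $v_{j,r}:=v_{n_1+\dots+n_{j-1}+r}$. Let $\bar v_j$ be the average of $v_{j,r}$ over $r$. We have
\[
\sum_kv_k=\sum_j(n_j+1)\bar v_j-\sum_{j<K}v_{j,n_j},\qquad\Bigl|\frac{n_j+1}{n+1}-\frac{n_j}n\Bigr|\le\frac1n.
\]
It follows that
\begin{equation}\label{eq:decomp}
W_0(v)=T(v)+\sum_j\Bigl(d_j-\frac{n_j}n\Bigr)\bar v_j+R,\qquad T(v):=\sum_{j,r}d_j(v_{j,r}-\bar v_j)D_{j,r},
\end{equation}
with $|R|\le2K\|v\|_\infty/n$.

By the Chernoff bound, the event $\mathcal E=\{n_j\ge nd_j/2\text{ for all }j\}$ has probability tending to one. On $\mathcal E$ no cell is empty, so $\sum_{j,r}v_{j,r}^2\le2(n+1)\|v\|^2$ and $\sum_jd_j\bar v_j^2\le8\|v\|^2$. Also $\E\sum_j(d_j-n_j/n)^2/d_j=(K-1)/n$. By Cauchy--Schwarz, the middle term in \eqref{eq:decomp} is $O_p(\|v\|\sqrt{K/n})$.

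To bound $T(v)$, let $\Pr^\circ$ be the law under which $(\bY,\omega)$ and $\bU$ are independent given $\bn$, each with its true conditional law. The Kullback--Leibler divergence of the true law from $\Pr^\circ$ is $I_n(G_n)$. Under $\Pr^\circ$, condition on $(\bY,\omega,\bn)$. We may write $D_{j,r}=E_{j,r}/\sum_sE_{j,s}$ with independent standard exponential variables $E_{j,r}$. Put
\[
c_{j,r}=\frac{d_j(v_{j,r}-\bar v_j)}{n_j+1},\qquad T'=\sum_{j,r}c_{j,r}(E_{j,r}-1).
\]
Then $T(v)$ is the conditional mean of $T'$ given all the $D_{j,r}$. On $\mathcal E$,
\[
\sum_{j,r}c_{j,r}^2\le16\|v\|^2/n,\qquad\max_{j,r}|c_{j,r}|\le4\|v\|_\infty/n.
\]
We have $\E e^{s(E_{j,r}-1)}\le e^{s^2}$ for $|s|\le1/2$. Jensen's inequality and the Chernoff bound now give $\Pr^\circ(\mathcal A_t)\le2e^{-t}$, where
\begin{equation}\label{eq:tail}
\mathcal A_t=\mathcal E\cap\bigl\{|T(v)|>8\|v\|\sqrt{t/n}+16\|v\|_\infty t/n\bigr\}.
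\end{equation}
Data processing for the indicator of $\mathcal A_t$ yields, for $t>\log2$,
\[
\Pr(\mathcal A_t)\le\frac{I_n(G_n)+\log2}{t-\log2}.
\]
Taking $t$ to be a large multiple of $\kappa_n$ proves the bound for $W_0(v)$.

Given the labeled data and $\omega$, the difference $W(v)-W_0(v)=(\Pu-P)v^\star$ has mean zero and variance at most $\|v^\star\|^2/N$. Applying the bound just proved to the rank-based vector $v^2$ gives
\[
\|v^\star\|^2=\|v\|^2+W_0(v^2)=O_p\bigl(\|v\|^2+\|v\|_\infty^2\kappa_n/n\bigr).
\]
Since $n/N$ is bounded and $\kappa_n\ge1$, the bound for $W(v)$ follows.
\end{proof}

Under Assumption~\ref{as:F}, take $G_n=S$. Then $\kappa_n$ is bounded by Proposition~\ref{prop:info}. Because $\|v\|_\infty\le\sqrt{n+1}\,\|v\|$, every rank-based $v$ satisfies
\begin{equation}\label{eq:free}
|W(v)|+|W_0(v)|=O_p(n^{-1/2}\|v\|),\qquad\|v^\star\|^2=\|v\|^2+O_p(n^{-1/2}\|v\|_\infty\|v\|).
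\end{equation}
The next two lemmas do not use Assumption~\ref{as:F}.

\begin{lemma}[Fixed adjustments]\label{lem:fixed}
For deterministic $b$, $\E W(b)^2\le(n^{-1}+N^{-1})\|b\|^2$. For $h\in L^2(0,1)$,
\[
W(\Pi_nh)=(\Pu-\Pl)h+o_p(n^{-1/2}),\qquad\|\Pi_nh\|_\infty=o(\sqrt n).
\]
\end{lemma}

\begin{proof}
The vector $(N_0,\dots,N_n)$ is Dirichlet-multinomial with all parameters equal to one. Its covariance gives $\E W(b)^2=\frac{N+n+1}{N(n+2)}\|b-\int b\|^2$, which proves the first claim. The same upper bound holds for $(\Pu-\Pl)h$. By density, it suffices to prove the expansion for $h\in C^2[0,1]$.

For such $h$, we have $(\Pi_nh)^\star=h\circ F_n+O(1/n)$ uniformly. Conditioning on the labeled data shows that $(\Pu-P)(h\circ F_n-h)=O_p((nN)^{-1/2})$. A Taylor expansion and integration by parts give
\[
P(h\circ F_n-h)=\int h'(u)\{F_n(u)-u\}\,du+O_p(1/n)=-(\Pl-P)h+O_p(1/n).
\]
This proves the expansion. Finally, $(\Pi_nh)_k^2/(n+1)$ is at most the integral of $h^2$ over an interval of length $1/(n+1)$, which tends to zero uniformly in $k$.
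\end{proof}

\begin{lemma}[Every admissible partition is consistent]\label{lem:cons}
Let $\E g(Y)^2<\infty$, and let the strata satisfy the two size conditions of Corollary~\ref{cor:strata}. The stratum means $a$ of $g(Y)$ satisfy $\|a-\eta_g\|\to_p0$. Moreover, $n^{-1}\sum_{k=1}^n\{a_k-\eta_g(U_{(k)})\}^2\to_p0$.
\end{lemma}

\begin{proof}
Let $H$ be the orthogonal projection of $\R^n$ that averages within strata. Write $g(Y)=\tilde\eta(U)+\varepsilon+r$. Here $\tilde\eta$ is continuous on $[0,1]$ and close to $\eta_g$ in $L^2$, and $\varepsilon$ is $g\one\{|g|\le B\}$ centered given $U$. For large $B$, the remainder $r$ has arbitrarily small norm. The law of large numbers and the contraction property of $H$ control the contributions of $r$ and $\tilde\eta-\eta_g$.

The strata have vanishing width, so the stratum means of $\tilde\eta$ are uniformly close to both $\tilde\eta(k/n)$ and $\tilde\eta(U_{(k)})$. The duplicate coordinate $a_0$ is negligible because $\max_ig(Y_i)^2=o_p(n)$.

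It remains to show that $|H\varepsilon|^2=o_p(n)$ in Euclidean norm. Choose a deterministic $K=o(n)$ that bounds the number of strata with probability tending to one. Condition on $\bU$ and fix a partition with at most $K$ strata. Then $|H\varepsilon|^2$ is a sum of at most $K$ squares of independent sub-Gaussian variables with variance proxy $B^2$. Thus $\E\exp\{|H\varepsilon|^2/(4B^2)\}\le2^{K/2}$. There are at most $(en/K)^K=e^{o(n)}$ such partitions, and a union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Under (i), apply \eqref{eq:free} to $v=a-\Pi_nh$, whose norm is at most $\|a-h\|$. Lemma~\ref{lem:fixed} then gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv). We now suppose that (i) fails and construct a counterexample to (iv). The idea is that the labels then reveal unboundedly many fluctuations of the labeled scores.

\paragraph{Step 1: What the labels reveal.}
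Call a mean-zero $f\in L^2(P)$ \emph{visible} if there are statistics $Z_n(\bY)$ with $Z_n-\Gn f\to_p0$. Since $\E(\Gn f)^2=\|f\|^2$, the visible functions form a closed subspace.

For $\varphi\in C_c^\infty((0,1)\times\R)$, put $h_\varphi(u)=\E[\partial_u\varphi(U,Y)\one\{U\ge u\}]$. A Taylor expansion and the projection of a bounded V-statistic give
\begin{align*}
\sqrt n\Bigl\{\frac1n\sum_{k=1}^n\varphi(k/n,Y_{[k]})-P\varphi\Bigr\}
&=\Gn\varphi+\sqrt n\,\Pl\bigl[\partial_u\varphi\cdot\{F_n(U)-U\}\bigr]+o_p(1)\\
&=\Gn(\varphi+h_\varphi)+o_p(1).
\end{align*}
Hence the centered version $f_\varphi$ of $\varphi+h_\varphi$ is visible.

\paragraph{Step 2: Recovering the Fisher information.}
Call an open interval $A\subset(0,1)$ \emph{regular} if there is $C_A<\infty$ with $|P\partial_u\varphi|\le C_A\|\varphi\|$ for all $\varphi\in C_c^\infty(A\times\R)$. Let $S$ be the set of points of $[0,1]$ that lie in no regular interval. It is closed and contains $0$ and $1$. The Riesz representation theorem and a partition of unity give a function $\ell$ such that
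\begin{equation}\label{eq:ibp}
P\partial_u\varphi=-P(\varphi\ell)\qquad\text{for all }\varphi\in C_c^\infty(S^c\times\R).
\end{equation}
Moreover, $J(u):=\E[\ell^2\mid U=u]$ is locally integrable on $S^c$.

Apply \eqref{eq:ibp} to products $\alpha(u)\chi(y)$, with $\chi$ in a countable family that determines finite signed measures. For $u,u'$ in the same component of $S^c$ and outside a null set, we obtain
\[
P_u-P_{u'}=\int_{u'}^u\ell(t,\cdot)P_t\,dt .
\]
Taking total masses shows that $\E[\ell\mid U]=0$. The right side is absolutely continuous with respect to the law $\nu$ of $Y$. Averaging over $u'$ in a compact subinterval shows that $P_u$ is too.

The densities can therefore be chosen locally absolutely continuous in $u$, with $\partial_up=\ell p$. Apply the chain rule to $\sqrt{p+\epsilon}$ and let $\epsilon\downarrow0$, using the dominating function $|\ell|\sqrt p/2$. It follows that $\sqrt p$ is locally absolutely continuous with derivative $\ell\sqrt p/2$. Thus $J$ is the Fisher information of Assumption~\ref{as:F}. Since that assumption fails, either $S$ is infinite, or $S$ is finite and $\int\dist(u,S)J(u)\,du=\infty$.

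\paragraph{Step 3: Many visible functions depend on the score.}
For a finite-dimensional space $\mathcal V$ of visible functions with orthonormal basis $(f_l)$, put
\[
\tau(\mathcal V)=\sum_l\bigl\|\E[f_l\mid U]\bigr\|^2.
\]
This is a trace and does not depend on the basis. We claim that $\sup_{\mathcal V}\tau(\mathcal V)=\infty$.

\emph{Case 1: $S$ is infinite.} Given $K$, choose $K$ open intervals, each containing a point of $S$, that are separated from one another and from $0$ and $1$ by some distance $d>0$. None is regular. On the $l$th interval we can thus find $\varphi_l$ with $P\partial_u\varphi_l=1$ and $\|\varphi_l\|\le\sqrt d/6$.

The function $h_{\varphi_l}$ equals $1$ to the left of this interval and $0$ to its right. For $c\in\R^K$, the sum $\sum_lc_lh_{\varphi_l}$ is therefore constant on each of the $K+1$ complementary intervals, with successive differences $c_l$. Its variance is at least $d|c|^2/4$. Since the $\varphi_l$ have disjoint supports, $f=\sum_lc_lf_{\varphi_l}$ satisfies
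\[
\|f\|\ge\sqrt d\,|c|/3,\qquad\|f-\E[f\mid U]\|\le\sqrt d\,|c|/6\le\|f\|/2.
\]
The span of the $f_{\varphi_l}$ thus has dimension $K$ and $\tau\ge3K/4$.

\emph{Case 2: $S$ is finite.} Put $\lambda(du)=J(u)\,du$. Reversing the order of the scores if necessary, there are $s\in S$ and $t_0\le1/4$ such that $(s,s+t_0]$ misses $S$ and $\int_s^{s+t_0}(u-s)\,d\lambda=\infty$.

Let $A$ be an open interval with compact closure in $S^c$, and let $\varphi\in C_c^\infty(A\times\R)$. Applying \eqref{eq:ibp} to $\alpha(u)\varphi(u,y)$ shows that $\E[\varphi\mid U=u]$ has weak derivative $\E[\partial_u\varphi+\varphi\ell\mid U=u]$. Therefore
\[
\varphi+h_\varphi=\varphi-\E[\varphi\mid U]-\int_U^1\E[\varphi\ell\mid U=t]\,dt.
\]
The right side is $L^2$-continuous in $\varphi$. Let $\varphi\to c(U)\ell$, where $c$ is bounded with compact support in $A$. We conclude that the centered version of $c(U)\ell-\int_U^1c\,d\lambda$ is visible.

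For $l\ge0$, put $t_l=2^{-l}t_0$, $A_l=(s+t_l/2,s+t_l]$ and $\lambda_l=\lambda(A_l)$. Discard indices with $\lambda_l=0$. We have $\sum_lt_l\lambda_l=\infty$. Take $c=\one_{A_l}/\lambda_l-\one_B/\lambda(B)$, where $B$ runs through compact intervals that approach $s$ from the right with $\lambda(B)\to\infty$. Passing to the $L^2$ limit and rescaling shows that
\[
f_l=\frac{\one_{A_l}(U)\ell/\lambda_l-q_l(U)+\int q_l}{(t_l+1/\lambda_l)^{1/2}},\qquad q_l(u)=\one\{u>s\}\frac{\lambda(A_l\cap(u,1))}{\lambda_l},
\]
is visible.

The terms $\one_{A_l}\ell/\lambda_l$ have squared norms $1/\lambda_l$. They are orthogonal to each other and to all functions of $U$. The function $q_l$ lies between the indicators of $(s,s+t_l/2]$ and $(s,s+t_l]$. Hence
\[
\Var\{q_l(U)\}\ge t_l/2-t_l^2\ge t_l/4,\qquad0\le\frac{\int q_lq_{l'}}{\sqrt{t_lt_{l'}}}\le2^{-|l-l'|/2}.
\]
Centering can only decrease a Gram matrix. Every finite Gram matrix of the $f_l$ therefore has operator norm at most $1+\sum_{r\in\mathbb Z}2^{-|r|/2}<7$. If $\mathcal V$ is the span of the $f_l$ with $l\le K$, then $\sum_{l\le K}f_l\otimes f_l$ is at most $7$ times the projection onto $\mathcal V$. Consequently,
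\[
\tau(\mathcal V)\ge\frac17\sum_{l\le K}\bigl\|\E[f_l\mid U]\bigr\|^2\ge\frac1{28}\sum_{l\le K}\frac{t_l\lambda_l}{1+t_l\lambda_l}\longrightarrow\infty .
\]

\paragraph{Step 4: The counterexample.}
Fix $\mathcal V$ with $\tau=\tau(\mathcal V)>0$. By the spectral theorem, it has an orthonormal basis $(f_l)$ for which the functions $h_l=\E[f_l\mid U]$ are orthogonal. Put $\theta_l=\|h_l\|^2\le1$. Choose statistics $Z_{n,l}(\bY)=\Gn f_l+o_p(1)$, and define the rank-based vector
\[
v=\tau^{-3/4}\sum_lZ_{n,l}\,\Pi_nh_l .
\]
Then $\|v\|^2\le\tau^{-3/2}\sum_l\theta_lZ_{n,l}^2$, and the limit law of the right side has mean $\tau^{-1/2}$. By Lemma~\ref{lem:fixed},
\[
\sqrt n\,W(v)\rightsquigarrow\tau^{-3/4}\sum_lZ_lZ_l'.
\]
Here the $(Z_l,Z_l')$ are independent centered Gaussian pairs, with variances $1$ and $\theta_l/(1-\rho_0)$ and covariance $-\theta_l$. This limit has mean $-\tau^{1/4}$ and variance at most $2\tau^{-1/2}/(1-\rho_0)$.

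By Step 3, for every integer $M$ we can therefore choose $\mathcal V$ so that
\[
\Pr(\|v\|\ge1/M)+\Pr\{\sqrt n\,W(v)\ge-M\}\le1/M
\]
for all large $n$. Letting $M$ grow slowly with $n$ gives $\|v\|\to_p0$ and $\sqrt n\,W(v)\to_p-\infty$. The calibrator $a=\Pi_n\eta+v$ is consistent, and Lemma~\ref{lem:fixed} gives $\sqrt n\{\ph(a)-\psi_0\}\to_p-\infty$. Thus (iv) fails. \qed

\section{Proof of Theorem~\ref{thm:overfit}}

Put $v=a-\Pi_nh$. By the hypotheses and Lemma~\ref{lem:fixed}, we have $\|v\|\to_p\gamma$, $\|v\|_\infty=o_p(\sqrt n)$, and $\int_0^tv\to_p0$ for each $t$. Moreover,
\begin{equation}\label{eq:three}
\begin{aligned}
\sqrt n\{\ph(a)-\psi_0\}={}&\Gn\{Y-(1-\rho_0)h\}+(1-\rho_n)\sqrt n\,W_0(v)\\
&+\sqrt{\rho_n(1-\rho_n)N}\,(\Pu-P)(h+v^\star)+o_p(1).
\end{aligned}
\end{equation}

\emph{The unlabeled term.} By \eqref{eq:free}, $\|v^\star\|\to_p\gamma$. Fix $t$ and put $k_t=\lfloor(n+1)t\rfloor$. Applying \eqref{eq:free} to the vector $v_k\one\{k<k_t\}$ gives $\int_0^{U_{(k_t)}}v^\star\to_p0$. Since $U_{(k_t)}\to_pt$, also $\int_0^tv^\star\to_p0$. Step functions are dense in $L^2$, so $\int hv^\star\to_p0$.

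Condition on the labeled data and $\omega$. The variance of $h+v^\star$ tends in probability to $\Var\{h(U)\}+\gamma^2$. Lindeberg's condition holds in probability because $\|v^\star\|_\infty=o_p(\sqrt N)$. The third term in \eqref{eq:three} is thus conditionally asymptotically normal with variance $\rho_0(1-\rho_0)[\Var\{h(U)\}+\gamma^2]$. In particular, it is asymptotically independent of the first two terms.

\emph{The labeled terms.} Fix a grid $G\supset S$, and let $h_G$ average $h$ within its cells. In \eqref{eq:decomp}, each $\bar v_j\to_p0$, so $\sqrt n\,W_0(v)=\sqrt n\,T(v)+o_p(1)$. The coefficients defined in the proof of Proposition~\ref{prop:reuse} satisfy
\[
n\sum_{j,r}c_{j,r}^2\to_p\gamma^2,\qquad\sqrt n\max_{j,r}|c_{j,r}|\to_p0.
\]
These statements concern only $(\bY,\omega,\bn)$, so they also hold under $\Pr^\circ$. Under that law,
\[
\sqrt n\,T(v)=\sum_j\frac{n_j+1}{\sum_sE_{j,s}}\,\sqrt n\sum_rc_{j,r}(E_{j,r}-1)=\sqrt n\,T'+o_p(1).
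\]
Given $(\bY,\omega,\bn)$, Lindeberg's theorem shows that $\sqrt n\,T'$ is asymptotically $N(0,\gamma^2)$. The statistic $\Gn\{Y-(1-\rho_0)h_G\}$ is a function of $(\bY,\bn)$. Under $\Pr^\circ$, the two therefore converge jointly to independent normal variables.

By Pinsker's inequality and Proposition~\ref{prop:info}, the total variation distance between the true law and $\Pr^\circ$ is at most $\{\frac12\int\dist(u,G)J(u)\,du\}^{1/2}$ for every $n$. As the mesh of $G$ tends to zero, this bound vanishes by dominated convergence, and $\|h-h_G\|\to0$. Hence, under the true law, the first two terms in \eqref{eq:three} converge to independent centered normal variables. Their variances are $\Var\{Y-(1-\rho_0)h(U)\}$ and $(1-\rho_0)^2\gamma^2$. Adding the three variances and using \eqref{eq:V} gives the stated limit.

\emph{The variance estimator.} By Lemma~\ref{lem:cons}, the residual average in $\widehat V$ converges in probability to $\E\Var(Y\mid U)$. Since $a-h$ tends weakly to zero and $\|\widehat\eta-\eta\|\to_p0$,
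\[
\min_c\|a-\widehat\eta-c\|^2\to_p\Var\{h(U)-\eta(U)\}+\gamma^2.
\]
The two limits sum to $\Var\{Y-h(U)\}+\gamma^2$, as required. \qed

\section{Proof of Theorem~\ref{thm:rough}}

\paragraph{Upper bound.}
Put $M=\lceil n^{1/5}\rceil$ and $Q=\lfloor n^{4/5}\rfloor$. For $q=1,\dots,M-1$, let $t_q$ be the infimum of those $u$ for which the Hellinger length over $(0,u]$ is at least $qL/M$. Set $t_q=1$ if there is no such $u$. Let $G_n$ consist of $0$, $1$, and the points $\lfloor Qt_q\rfloor/Q$ and $\lceil Qt_q\rceil/Q$.

There are at most $2M$ cells, each of length at least $1/Q$, so Proposition~\ref{prop:reuse} applies. An open cell that contains no $t_q$ has $L_j\le L/M$. Every other cell has length $1/Q$. Since $\sum_jL_j\le L$, Proposition~\ref{prop:info}(ii) gives
\[
I_n(G_n)\le C(L/M)^2\sqrt{2Mn}+CL^2\sqrt{n/Q}=O(n^{1/5}).
\]
Thus $\kappa_n=O(n^{1/5})$, and the bound follows with $v=a-b$. For the last claim of (i), take $b=\Pi_nh$ and use Lemma~\ref{lem:fixed}.

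\paragraph{Lower bound.}
Put $K=\lfloor n^{1/5}/20\rfloor$ and use the grid $\{j/K\}$. Let $\eta_n$ equal $\mu_j=1/4+j/(2K)$ on cell $j$, and put $R_j=n_1+\dots+n_j$. Given $\bn$, the labels are independent of $\bU$ and of each other, with mean $\mu_j$ at ranks in $(R_{j-1},R_j]$. The calibrator will locate the steps and infer which cells are underrepresented.

For $0<j<K$, let $\widehat R_j$ minimize $\sum_{k\le r}\{Y_{[k]}-(\mu_j+\mu_{j+1})/2\}$ over the integers $r$ with $|r-jn/K|\le n/(3K)$. Set $\widehat R_0=0$ and $\widehat R_K=n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the event
\[
\mathcal B=\Bigl\{\max_j|R_j-jn/K|\le n/(3K)\Bigr\}
\]
has probability tending to one.

Condition on a value of $\bn$ in $\mathcal B$. As $r$ moves away from $R_j$ in either direction within its window, the criterion has independent increments $\xi$ with mean $1/(4K)$ and range of length one. Hoeffding's lemma gives $\E e^{-\xi/K}\le e^{-1/(8K^2)}$. The maximal inequality for nonnegative supermartingales then yields
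\[
\Pr(|\widehat R_j-R_j|\ge x\mid\bn)\le2e^{-x/(8K^2)}.
\]
Hence $\Delta:=\sum_j|\widehat R_j-R_j|$ satisfies $\E[\Delta\one_{\mathcal B}]\le16K^3$.

Let $s_j\in\{-1,1\}$ be the sign of $n/K-(\widehat R_j-\widehat R_{j-1})$, with either sign at zero. Put $v_k=\delta_ns_j$ for $\widehat R_{j-1}<k\le\widehat R_j$, and $v_0=\delta_ns_1$. Then $a=\Pi_n\eta_n+v$ is rank-based and takes values in $[0,1]$, and $\|v\|=\delta_n$. Here $\Pr^\circ$ is the true law, and $W(v)-W_0(v)=O_p(\delta_nN^{-1/2})$. Thus \eqref{eq:decomp} and \eqref{eq:tail} give
\[
W(v)=\frac1n\sum_j(n/K-n_j)\bar v_j+O_p(\delta_nn^{-1/2}).
\]

On $\mathcal B$, we have $|n/K-n_j|\le2n_j$ and
\[
|\bar v_j-\delta_ns_j|\le\frac{2\delta_n}{n_j+1}\bigl(1+|\widehat R_{j-1}-R_{j-1}|+|\widehat R_j-R_j|\bigr).
\]
The choice of signs also gives $\sum_js_j(n/K-n_j)\ge\sum_j|n/K-n_j|-4\Delta$. Together these imply
\[
\sum_j(n/K-n_j)\bar v_j\ge\delta_n\Bigl\{\sum_j|n/K-n_j|-12\Delta-4K\Bigr\}.
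\]
The sum of absolute deviations has mean $\{\sqrt{2/\pi}+o(1)\}\sqrt{nK}$. Its variance is $O(n)$ by the Efron--Stein inequality. It therefore exceeds $\frac34\sqrt{nK}$ with probability tending to one. By Markov's inequality,
\[
\Pr\bigl(\mathcal B,\ 12\Delta>\tfrac14\sqrt{nK}\bigr)\le768K^{5/2}n^{-1/2}<0.43.
\]
Thus $W(v)\ge\frac13\delta_n\sqrt{K/n}$ with probability at least $1/2$ for large $n$. Since $\sqrt{K/n}\asymp n^{-2/5}$ and $\rho_0<1$, this proves the displayed claim of (ii). The final claim follows because $\ph(\Pi_n\eta_n)-\psi_0=O_p(n^{-1/2})$ by Lemma~\ref{lem:fixed}. \qed

\section{Proofs for post-stratification}

\begin{proof}[Proof of Corollary~\ref{cor:strata}]
The stratum means $a$ of $g(Y)$ are rank-based, and
\[
\widehat Pg=\Pl g+(1-\rho_n)\Bigl\{W(a)+\frac{a_0-\Pl g}{n+1}\Bigr\}.
\]
The last fraction is $o_p(n^{-1/2})$. By Lemma~\ref{lem:cons} and \eqref{eq:free}, $W(a)=W(\Pi_n\eta_g)+o_p(n^{-1/2})$. Now apply Lemma~\ref{lem:fixed}.
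\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mar}]
Put $v_k=a_k-\eta(k/n)$, so that $a^\star-\eta=v^\star+(\eta\circ F_n-\eta)$. Lemma~\ref{lem:cons} and the bounds on $W_0$ and $\|v^\star\|$ in \eqref{eq:free} involve only the labeled sample. They give $\|v\|+\|v^\star\|+\|a^\star-\eta\|=o_p(1)$. Since $w$ is bounded, conditioning on the labeled data and $\omega$ yields
\[
\Pu a^\star=\Pu\eta+P\{w(a^\star-\eta)\}+o_p(n^{-1/2}).
\]

We next show that $P$ may be replaced by $\Pl$ in this display. In $(\Pl-P)(wv^\star)$, replacing $w$ by $w\circ F_n$ costs $o_p(n^{-1/2})$ because $w$ is Lipschitz. What remains is $-W_0(\tilde v)+O(\|v\|_\infty/n)$, where $\tilde v_k=w(k/n)v_k$ is rank-based. This is $o_p(n^{-1/2})$ by \eqref{eq:free}. Also, $w(\eta\circ F_n-\eta)$ equals $w(u)\eta'(u)\{F_n(u)-u\}+o_p(n^{-1/2})$ uniformly in $u$. Applying $\Pl-P$ to the leading term gives a bounded degenerate V-statistic, which is $O_p(1/n)$.

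It remains to prove that $\Pl\{w(a^\star-Y)\}=o_p(n^{-1/2})$. Let $Hw$ be the step function of labeled stratum means of $w$, and put $z=Hw-w$. Since averaging is an orthogonal projection,
\[
\Pl\{w(a^\star-Y)\}=\Pl\{z(\eta-H\eta)\}+\Pl\{z(Y-\eta)\}.
\]
The widest stratum has length $o_p(n^{-1/4})$ on the percentile scale. Both $z$ and $\eta-H\eta$ are therefore uniformly $o_p(n^{-1/4})$, and the first term is $o_p(n^{-1/2})$.

The total variation of $z$ is at most twice that of $w$. The functions $z(U)\{Y-\eta(U)\}$, with $z$ uniformly bounded and of uniformly bounded variation, have mean zero and form a Donsker class. This follows from the $O(1/\epsilon)$ bracketing entropy of bounded monotone functions \citep[Theorem~2.7.5]{vw}, applied under the finite measure $\Var(Y\mid U=u)\,du$. Since $\|z\|_\infty\to_p0$, asymptotic equicontinuity makes the second term $o_p(n^{-1/2})$.
\end{proof}

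\end{document}
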